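# A Short Self-Contained Proof of the Conical Limit Theorem for High Dimensional PCA

Claude

*Autonomous unpublished manuscript*

Shen, Shen, Zhu and Marron (2016) showed that, when $d/(n\lambda_j)$ has a finite positive limit, the $j$th sample eigenvector approaches a cone around the corresponding population eigenspace. This note gives an elementary proof of their main result, Theorem 5.2. The proof keeps almost sure convergence, needs only four moments, and lets $d/n$ diverge arbitrarily slowly. It quotes no theorem of random matrix theory. The material is arranged in five sections.

- Section 1 compares the argument with earlier ones.
- Section 2 states the theorem for growing sample size.
- Section 3 states its High Dimension Low Sample Size (HDLSS) counterpart.
- Section 4 treats growing sample size. Section 4.1 derives the theorem from three lemmas, and Section 4.2 proves them.
- Section 5 proves the HDLSS theorem.

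## 1 Relation to earlier work

The theorem has a probabilistic part and an algebraic part.

**The probabilistic part** says that the rescaled $n\times n$ Gram matrix of the noise is almost surely close to the identity in operator norm. Most of the difficulty lies here. Shen et al. (2016) quote the law of Bai and Yin (1993), whose proof estimates high trace moments by counting graphs. See Chen and Pan (2012) for the case of a vanishing aspect ratio.

Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018) avoid such counting by adapting the barrier method of Batson, Spielman and Srivastava (2012). Their barriers move by random amounts, which must be constructed and estimated separately at the two ends of the spectrum. Their conclusions hold in mean or in probability.

We use the same potential, the trace of a resolvent, but *cap it at a small constant*. The capped potential is a supermartingale when the barrier moves at constant speed. No random shifts are needed, and one second-moment calculation covers both ends of the spectrum (Lemma 4.2). This is the main simplification, and to our knowledge it is new. Barrier potentials that decrease in expectation were used earlier for graph sparsification, for instance by Lee and Sun (2015).

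The passage to almost sure convergence (Lemma 4.3) combines two standard ideas. One is the Efron–Stein bound for an extreme eigenvalue (Boucheron, Lugosi and Massart, 2013, Chapter 3). The other is that very large entries seldom share a row or a column, as in Soshnikov (2004).

**The algebraic part** recovers the eigenvectors. Shen et al. (2016) establish three limiting identities for the rows and columns of the sample eigenvector matrix, and then work through the tiers in turn. It is shorter to use the eigenvalue equation of the dual matrix. That idea is not ours: see Jung, Sen and Marron (2012), Yata and Aoshima (2012), and especially Wang and Fan (2017), who obtain weak limits for sub-Gaussian data with separated spikes. Bernstein et al. (2026) give a recent treatment for fixed $n$. Lemma 4.1 puts the idea in a form that needs no eigenvalue gap, so that tied spikes, noise eigenvectors and fixed $n$ are handled together.

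Beyond basic probability and linear algebra, we use only Weyl's inequality, the scalar strong law of large numbers and the Efron–Stein inequality. A reader who grants the Bai–Yin law, as the original proof does, can skip Sections 4.2.2 and 4.2.3.

## 2 The theorem under the growing sample size framework

### 2.1 Assumptions and notation

The population covariance matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $U=[u_1,\dots,u_d]$. These may vary with $n$ and $d$.

**Assumption 2.1.** The observations are $X_i=\sum_{k=1}^d\lambda_k^{1/2}z_{i,k}u_k$, $1\le i\le n$, where $(z_{i,k})_{i,k\ge1}$ is an i.i.d. array with mean $0$, variance $1$ and finite fourth moment.

As in the Bai–Yin law, almost sure statements refer to this single array. Put $X=[X_1,\dots,X_n]$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\hat\Sigma=n^{-1}XX^T$, and let $\hat u_j$ be any corresponding orthonormal eigenvectors. We also write
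$$Z_k=(z_{1,k},\dots,z_{n,k})^T,\qquad G_{n,d}=\sum_{k=1}^dZ_kZ_k^T,\qquad \kappa=\max\{3,\mathbb Ez_{1,1}^4\}.$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order.

Fix $m$ and split $\{1,\dots,m\}$ into fixed consecutive blocks, or tiers, $H_1,\dots,H_r$. Let $H_{r+1}=\{m+1,\dots,d\}$ and $\mathbb S_k=\operatorname{span}\{u_l:l\in H_k\}$, so that
$$\cos^2\operatorname{angle}\langle\hat u_j,\mathbb S_k\rangle=\sum_{l\in H_k}\langle\hat u_j,u_l\rangle^2 .$$
As $n\to\infty$ with $d=d(n)$, we assume the following for some positive sequences $\delta_1,\dots,\delta_r$.

- $\mathcal B1$. $\lambda_j/\delta_k\to1$ for $j\in H_k$ and $k\le r$.
- $\mathcal B2$. $\delta_r\to\infty$, $\lambda_{m+1}\to1$ and $\lambda_d=1$.
- $\mathcal B3$. $d/(n\delta_k)\to c_k$, where $0<c_1<\dots<c_r<\infty$.

Assumptions $\mathcal B2$ and $\mathcal B3$ force $n/d\to0$. In particular, $m<n<d$ eventually.

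### 2.2 Statement of the theorem

**Theorem 2.1** (Shen et al., 2016, Theorem 5.2). *Suppose that Assumptions 2.1 and $\mathcal B1$–$\mathcal B3$ hold. Then, almost surely, for $j\in H_k$ and $k\le r$,*
$$\frac{\hat\lambda_j}{\lambda_j}\to1+c_k,\qquad \operatorname{angle}\langle\hat u_j,\mathbb S_k\rangle\to\arccos\{(1+c_k)^{-1/2}\},\tag{2.1}$$
*and, uniformly over $m<j\le n$,*
$$\frac{n\hat\lambda_j}{d\lambda_j}\to1,\qquad |\langle\hat u_j,u_j\rangle|=O\{(n/d)^{1/2}\},\qquad \operatorname{angle}\langle\hat u_j,\mathbb S_{r+1}\rangle\to0.\tag{2.2}$$

**Remark 2.1.** For tiers of size one, (2.1) gives $|\langle\hat u_j,u_j\rangle|\to(1+c_j)^{-1/2}$. This case is Theorem 5.1 of the same paper.

**Remark 2.2.** The Gaussian case appears as Theorem 3.2 of the preprint Shen et al. (2013). The last limit in (2.2) is misprinted there as $1$, which is the limit of the cosine.

## 3 The theorem under the HDLSS framework

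Now fix $n\ge m$ and let $d\to\infty$. Take $r=1$, so that $\mathbb S_1$ is spanned by all $m$ spike directions. We assume the following.

- $\mathcal C1$. $\lambda_{m+1}\to1$ and $\lambda_d=1$.
- $\mathcal C2$. $d/(n\lambda_j)\to c_j\in(0,\infty)$ for $j\le m$.

Let $\omega_1\ge\dots\ge\omega_m$ be the eigenvalues of $\mathcal W=\big(Z_k^TZ_l/\sqrt{c_kc_l}\big)_{k,l\le m}$.

**Theorem 3.1** (Shen et al., 2016, Theorem 5.3). *Suppose that Assumptions 2.1, $\mathcal C1$ and $\mathcal C2$ hold. Then, almost surely, (2.2) holds and, for $j\le m$,*
$$\frac{\hat\lambda_j}{\lambda_j}\to c_j\Big(1+\frac{\omega_j}{n}\Big),\qquad \operatorname{angle}\langle\hat u_j,\mathbb S_1\rangle\to\arccos\Big\{\Big(\frac{\omega_j}{n+\omega_j}\Big)^{1/2}\Big\}.\tag{3.1}$$

## 4 Proofs for growing sample size

Section 4.1 states three lemmas and deduces Theorem 2.1, first for the eigenvalues and then for the eigenvectors. The lemmas are proved in Section 4.2.

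### 4.1 Proof of Theorem 2.1

Let $Y=d^{-1/2}U^TX$, whose $k$th row is $(\lambda_k/d)^{1/2}Z_k^T$. Let $F$ consist of the first $m$ rows of $Y$. Then
$$Y^TY=F^TF+I+\Delta,\qquad \Delta=\frac1d\sum_{k=m+1}^d\lambda_kZ_kZ_k^T-I.\tag{4.1}$$
The eigenvalues of $Y^TY$ are $\mu_j=n\hat\lambda_j/d$, $j\le n$. Denote those of $F^TF$ by $\nu_1\ge\dots\ge\nu_n$. The first $m$ of the $\nu_j$ are the eigenvalues of $FF^T$, and the others are zero. Finally, let
$$a_j=(\langle\hat u_j,u_1\rangle,\dots,\langle\hat u_j,u_m\rangle)^T.$$

The first lemma is deterministic.

**Lemma 4.1.** *If $m\le n\le d$ and $\varepsilon=\|\Delta\|\le1/2$, then for every $j\le n$:*

*(a) $|\mu_j-1-\nu_j|\le\varepsilon$;*

*(b) $\big|\mu_j\|a_j\|^2-\nu_j\big|\le2\varepsilon$;*

*(c) $\|(FF^T-\nu_jI)a_j\|\le3\varepsilon\|F\|$;*

*(d) $\langle\hat u_j,u_j\rangle^2\le2\lambda_j\|Z_j\|^2/d$.*

The other two lemmas control the noise under Assumption 2.1.

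**Lemma 4.2.** *For all $n,d\ge1$ and $0<t\le1$,*
$$\mathbb P\big(\|d^{-1}G_{n,d}-I\|\ge t\big)\le\frac{144\,\kappa\,n}{t^2d}.$$

**Lemma 4.3.** *Let $0<t\le1/2$ and $\gamma=t^2/(600\kappa)$. Almost surely, for all sufficiently large $d$,*
$$\max_{n\le\gamma d}\|d^{-1}G_{n,d}-I\|\le3t.$$

#### 4.1.1 Limits of the sample eigenvalues

Put $G'=d^{-1}\sum_{k=m+1}^dZ_kZ_k^T$. Apply Lemma 4.3, with $t=1/2,1/3,\dots$, to the array with its first $m$ columns removed. Since $n/d\to0$ and $(d-m)/d\to1$, we get $\|G'-I\|\to0$ almost surely. Moreover, $G'\preceq I+\Delta\preceq\lambda_{m+1}G'$ and $\lambda_{m+1}\to1$. Hence
$$\varepsilon=\|\Delta\|\to0\quad\text{almost surely}.\tag{4.2}$$

The entries of the $m\times m$ matrix $FF^T$ are
$$(FF^T)_{j,l}=\Big(\frac{n\lambda_j}{d}\Big)^{1/2}\Big(\frac{n\lambda_l}{d}\Big)^{1/2}\frac{Z_j^TZ_l}{n}.\tag{4.3}$$
By the strong law, $FF^T\to D$ almost surely, where $D$ is diagonal and $D_{j,j}=1/c_k$ for $j\in H_k$. From now on we work on the event where both limits hold.

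For $j\in H_k$ and $k\le r$, we have $\nu_j\to1/c_k$. Lemma 4.1(a) gives $\mu_j\to1+1/c_k$, and so
$$\frac{\hat\lambda_j}{\lambda_j}=\frac{d}{n\lambda_j}\,\mu_j\to1+c_k.$$
For $m<j\le n$, it gives $|\mu_j-1|\le\varepsilon$. Since $1\le\lambda_j\le\lambda_{m+1}$, the first limit in (2.2) follows.

#### 4.1.2 Limits of the sample eigenvectors

For $j\in H_k$ and $k\le r$, parts (b) and (c) of Lemma 4.1 give
$$\|a_j\|^2\to\frac{1/c_k}{1+1/c_k}=\frac1{1+c_k},\qquad (D-c_k^{-1}I)a_j\to0.$$
The numbers $c_1,\dots,c_r$ are distinct, so the coordinates of $a_j$ outside $H_k$ tend to zero. Thus $\sum_{l\in H_k}\langle\hat u_j,u_l\rangle^2\to1/(1+c_k)$, which completes (2.1).

For $m<j\le n$, we have $\nu_j=0$ and eventually $\mu_j\ge1/2$. Part (b) then gives
$$\sin^2\operatorname{angle}\langle\hat u_j,\mathbb S_{r+1}\rangle=\|a_j\|^2\le4\varepsilon\to0.$$
Finally, take $t=1/2$ in Lemma 4.3 and put $N=\lceil n/\gamma\rceil$. Almost surely, for large $n$,
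$$\max_{j\le n}\|Z_j\|^2\le\|G_{n,N}\|\le5N/2=O(n).$$
Part (d) now gives the middle assertion of (2.2). ∎

### 4.2 Proofs of the lemmas

#### 4.2.1 Proof of Lemma 4.1

Weyl's inequality says that adding a symmetric matrix $\Delta$ moves each ordered eigenvalue of a symmetric matrix by at most $\|\Delta\|$. Applied to (4.1), it gives (a). In particular, $\mu_j\ge1/2$.

The unit vector $v=\mu_j^{-1/2}Y^TU^T\hat u_j$ satisfies
$$Y^TYv=\mu_jv,\qquad U^T\hat u_j=\mu_j^{-1/2}Yv.$$
The $j$th coordinate of the second equation gives (d), by the Cauchy–Schwarz inequality. Its first $m$ coordinates give $a_j=\mu_j^{-1/2}Fv$. By (4.1), the first equation reads
$$(F^TF-\nu_jI)v=(\mu_j-1-\nu_j)v-\Delta v,$$
and the right side has norm at most $2\varepsilon$. Multiplying by $v^T$ gives (b). Multiplying by $\mu_j^{-1/2}F$ gives (c). ∎

#### 4.2.2 Proof of Lemma 4.2

Let $x$ be distributed as $Z_1$, and let $M\succeq0$ be a fixed matrix. The terms in
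$$x^TMx-\operatorname{tr}M=\sum_iM_{i,i}(x_i^2-1)+2\sum_{i<j}M_{i,j}x_ix_j$$
are centered and uncorrelated. Since also $\operatorname{tr}M^2\le(\operatorname{tr}M)^2$, we have
$$\operatorname{Var}(x^TMx)\le(\kappa-1)\operatorname{tr}M^2,\qquad \mathbb E(x^TMx)^2\le\kappa(\operatorname{tr}M)^2.\tag{4.4}$$

Set $\eta=t/2$ and $\tau=\eta/(18\kappa)<1/4$. For symmetric $A$, define the capped potential
$$\phi(A)=\begin{cases}\min\{\operatorname{tr}A^{-1},\tau\},&A\text{ positive definite},\\ \tau,&\text{otherwise}.\end{cases}$$
Fix a sign $s\in\{-1,1\}$. We claim that, for every symmetric $A$,
$$\mathbb E\,\phi(A')\le\phi(A),\qquad\text{where }A'=A+\eta I-s(xx^T-I).\tag{4.5}$$

This is trivial if $\phi(A)=\tau$. Otherwise $A$ is positive definite, and we put $R=(A+\eta I)^{-1}$. The inequality $1/a-1/(a+\eta)\ge\eta/(a+\eta)^2$ for $a>0$ gives
$$\operatorname{tr}R+\eta\operatorname{tr}R^2\le\operatorname{tr}A^{-1}=\phi(A)<\tau.\tag{4.6}$$
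Write
$$A'=R^{-1/2}(I-V)R^{-1/2},\qquad V=s\,(R^{1/2}xx^TR^{1/2}-R).$$
If $x^TRx\le1/2$, then $V$ is a difference of two positive semidefinite matrices of norm at most $1/2$, so $\|V\|\le1/2$. In that case $A'$ is positive definite, and
$$(I-V)^{-1}=I+V+V^2(I-V)^{-1}\preceq I+V+2V^2.$$
For all other $x$ we use $\phi\le\tau$, noting that $I+V+2V^2$ is always positive definite. Thus, for every $x$,
$$\phi(A')\le\operatorname{tr}\{R(I+V+2V^2)\}+\tau\,\mathbf 1\{x^TRx>1/2\}.\tag{4.7}$$

We now take expectations, using $\mathbb EV=0$. By the Cauchy–Schwarz inequality and (4.4),
$$\mathbb E\operatorname{tr}(RV^2)=\mathbb E\{(x^TRx)(x^TR^2x)\}-\operatorname{tr}R^3\le\kappa\operatorname{tr}R\,\operatorname{tr}R^2\le\kappa\tau\operatorname{tr}R^2.$$
Since $\mathbb E\,x^TRx=\operatorname{tr}R<1/4$, Chebyshev's inequality and (4.4) give
$$\mathbb P(x^TRx>1/2)\le16\kappa\operatorname{tr}R^2.$$
So (4.7) yields $\mathbb E\phi(A')\le\operatorname{tr}R+18\kappa\tau\operatorname{tr}R^2$. As $18\kappa\tau=\eta$, (4.6) proves the claim.

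Start from $A_0=\eta dI$ and apply (4.5) conditionally, with $x=Z_1,\dots,Z_d$ in turn. The final matrix is $A_d=tdI-s(G_{n,d}-dI)$. Therefore
$$\mathbb P(A_d\text{ is not positive definite})\le\frac{\mathbb E\phi(A_d)}{\tau}\le\frac{\phi(A_0)}{\tau}\le\frac{n}{\eta\tau d}=\frac{72\kappa n}{t^2d}.$$
Adding the bounds for $s=1$ and $s=-1$ proves the lemma. ∎

#### 4.2.3 Proof of Lemma 4.3

The bound in Lemma 4.2 need not be summable, so we use it only to locate the extreme eigenvalues. Their fluctuations are controlled by the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1): if $f$ is a square integrable function of independent random elements, and $f^{(k)}$ results from replacing the $k$th element by an independent copy, then
$$\operatorname{Var}f\le\sum_k\mathbb E(f-f^{(k)})_+^2=\sum_k\mathbb E(f^{(k)}-f)_+^2.\tag{4.8}$$

For large $l$, let $d_l=\lceil(1+t)^l\rceil$ and $n_l=\lfloor2\gamma d_l\rfloor$. Every negative power of $d_l$ is summable in $l$. Let $Z$ be the upper left $n_l\times d_l$ corner of the array, and put
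$$L_l=\lambda_{\min}(ZZ^T)/d_l,\qquad M_l=\|Z\|/\sqrt{d_l}.$$
Steps 1 and 2 produce nonrandom numbers $\alpha_l,\beta_l$ such that
$$L_l-\alpha_l\to0,\qquad M_l-\beta_l\to0\qquad\text{almost surely}.\tag{4.9}$$
In those two steps we write $d=d_l$.

*Step 1: the smallest eigenvalue.* Let $v$ be a unit eigenvector for $\lambda_{\min}(ZZ^T)$. Replacing the column $Z_k$ by an independent copy $Z_k'$ raises this eigenvalue by at most $(v^TZ_k')^2$. Given $Z$, that quantity has second moment at most $\kappa$, by (4.4). Hence (4.8) gives $\operatorname{Var}L_l\le\kappa/d$. By Chebyshev's inequality and the Borel–Cantelli lemma, we can take $\alpha_l=\mathbb EL_l$.

*Step 2: the largest eigenvalue.* Call an entry of $Z$ large if its absolute value exceeds $d^{2/5}$. Let $T$ be $Z$ with its large entries set to zero, and choose unit vectors $v,w$ with $\|T\|=v^TTw$. Resampling entry $(i,k)$ lowers $\|T\|$ by at most $2d^{2/5}|v_iw_k|$. Hence (4.8) gives $\operatorname{Var}(\|T\|/\sqrt d)\le4d^{-1/5}$. As in Step 1, $\|T\|/\sqrt d-\beta_l\to0$ almost surely, where $\beta_l=\mathbb E\|T\|/\sqrt d$.

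It remains to show that $\|Z-T\|=o(\sqrt d)$ almost surely. At most $d^3$ pairs of entries share a row or a column. The probability that some such pair consists of two large entries is at most
$$d^3(\kappa d^{-8/5})^2=\kappa^2d^{-1/5},$$
which is summable in $l$. So, almost surely for large $l$, the matrix $Z-T$ has at most one nonzero entry in each row and column. Its norm is then at most the largest absolute entry of $Z$. That entry is $o(\sqrt d)$ almost surely, because for each $\zeta>0$, summing a geometric series gives
$$\sum_ld_l^2\,\mathbb P(z_{1,1}^2>\zeta d_l)=\mathbb E\sum_ld_l^2\,\mathbf 1\{d_l<z_{1,1}^2/\zeta\}\le C_t\,\zeta^{-2}\,\mathbb Ez_{1,1}^4<\infty.$$
Here $C_t$ depends only on $t$. This proves (4.9).

*Step 3: locating the limits.* By Lemma 4.2 and the choice of $\gamma$, the event $\{L_l>1-t,\ M_l<\sqrt{1+t}\}$ has probability at least $1/2$. For any $\zeta>0$ and all large $l$, it therefore meets the event $\{|L_l-\alpha_l|+|M_l-\beta_l|<\zeta\}$, whose probability tends to one. As $\alpha_l$ and $\beta_l$ are nonrandom, $\liminf\alpha_l\ge1-t$ and $\limsup\beta_l\le\sqrt{1+t}$. By (4.9), almost surely,
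$$\liminf L_l\ge1-t,\qquad \limsup M_l^2\le1+t.\tag{4.10}$$

Now let $d_l\le d<d_{l+1}$ and $n\le\gamma d$. For large $l$ we have $d_{l+1}\le2d_l$, so $n\le n_l\le n_{l+1}$. The matrix $G_{n,d}$ increases with $d$ in the order $\preceq$, and it is a principal submatrix of $G_{n',d}$ for $n'\ge n$. Consequently,
$$\frac{d_l}{d_{l+1}}L_l\,I\preceq\frac{G_{n,d}}{d}\preceq\frac{d_{l+1}}{d_l}M_{l+1}^2\,I.$$
The lemma follows from (4.10), because $d_{l+1}/d_l\to1+t$, $(1-t)/(1+t)>1-3t$ and $(1+t)^2<1+3t$. ∎

## 5 Proof for the HDLSS framework

We prove Theorem 3.1 in the notation of Section 4.1. Since $n$ is fixed, the strong law applied to each entry gives $G'\to I$, and (4.2) follows as before. By (4.3), $FF^T\to\mathcal W/n$. For $j\le m$, parts (a) and (b) of Lemma 4.1 then give
$$\mu_j\to1+\frac{\omega_j}{n},\qquad \|a_j\|^2\to\frac{\omega_j}{n+\omega_j},$$
which is (3.1). For $m<j\le n$ and large $d$, parts (a), (b) and (d) give
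$$|\mu_j-1|\le\varepsilon,\qquad \|a_j\|^2\le4\varepsilon,\qquad \langle\hat u_j,u_j\rangle^2\le2\lambda_{m+1}\|Z_j\|^2/d.$$
The finitely many vectors $Z_j$ involved do not depend on $d$, so (2.2) follows. ∎
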